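\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Johnston--Burton Translation Theorem\\ Using Longest Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Johnston and Burton produces a weakly reversible, deficiency zero translation of a reaction network from a graph on its reactions whose cycles match the elementary flux modes. We prove this in two paragraphs by writing the translation down: the complex added to a reaction is the coordinatewise largest weight of a walk starting there. The original statement also asserts that the graph records exactly which translated reactions follow one another, and as printed it has counterexamples. We prove the entire statement for every graph for which it is true, namely for line digraphs.
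\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{chemical reaction network} (CRN) describes how combinations of species are converted into one another. Its steady states are especially well understood when it is weakly reversible and has deficiency zero \cite{Feinberg,Horn}. \emph{Network translation}, introduced by Johnston \cite{J}, seeks these two properties by adding the same species to both sides of individual reactions.

Tonello and Johnston showed how to translate a single flux mode into a cycle \cite[Lemma 2]{TJ}. Johnston and Burton treated all elementary flux modes at once by means of a \emph{reaction-to-reaction graph} \cite[Theorem 12]{JB}. Their proof encodes the translation in a block linear system, tests its solvability against the kernel of the transposed matrix, and concludes with two lemmas on compatibility. We know of no other proof. Villejo, de los Reyes and Hernandez restate the theorem and build software on it \cite{VRH}. Hong et al.\ construct weakly reversible translations from partial sums of reaction vectors \cite[Theorem 3.1]{HHKK}, but that construction duplicates reactions and does not control the deficiency.

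In this paper, we replace the solvability argument with a formula, which also makes the translation complexes nonnegative and integral without further adjustment. The formula is the classical shortest-path potential of Gallai \cite{Gallai} (see \cite[Section 8.2]{Schrijver}), with signs reversed and applied to each species. Our deficiency argument condenses the one in \cite[Lemma 11]{JB}. No result from these works is assumed.

The statement itself needs care, because it is false as printed. We therefore prove it in two parts. Theorem \ref{thm:main} constructs the weakly reversible, deficiency zero translation. Theorem \ref{thm:full} starts from the hypotheses of \cite{JB} and shows that all of the conclusions there hold if and only if one evidently necessary condition does. Our numbering and comments refer to the August 2018 arXiv version of \cite{JB}.

Section \ref{sec:background} fixes terminology and Section \ref{sec:main} contains the proofs. Section \ref{sec:examples} gives a worked example and the counterexamples, none of which the proofs depend on. Section \ref{sec:conclusions} concludes. Three conventions apply:
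\begin{itemize}
\item Inequalities and maxima of vectors are taken coordinatewise.
\item Walks are directed. A \emph{cycle} is a closed walk of positive length with no repeated vertex.
\item A \emph{chord} of a cycle is any further edge, possibly a loop, between its vertices. A cycle is chordless exactly when no proper subset of its vertices carries a cycle.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Chemical Reaction Networks}

A CRN $\N=(\Sp,\Cx,\R)$ has $m$ species, $n$ complexes $y_1,\dots,y_n\in\mathbb{Z}^m_{\ge0}$, and $r$ reactions $r_i=y_{s(i)}\to y_{p(i)}$. The complexes and reactions are the vertices and edges of the \emph{reaction graph}. The network is \emph{weakly reversible} if every reaction lies on a closed walk of this graph.

Let $I_a$ be the incidence matrix of the reaction graph and $Y$ the matrix whose columns are the complexes. The columns of the \emph{stoichiometric matrix} $\Gamma=YI_a$ are the \emph{reaction vectors} $y_{p(i)}-y_{s(i)}$. The \emph{deficiency} is
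\[
\delta=\dim(\ker Y\cap\operatorname{im}I_a)=n-\ell-\operatorname{rank}\Gamma,
\]
where $\ell$ counts the components of the reaction graph. Thus $\delta=0$ exactly when $\ker\Gamma\subseteq\ker I_a$.

\subsection{Structural Translation}

A \emph{structural translation} of $\N$ is a CRN $\N'$ with the same species and the same matrix $\Gamma$. Any \emph{translation complexes} $\alpha_1,\dots,\alpha_r\in\mathbb{Z}^m_{\ge0}$ define one, whose $i$th reaction has source and product
\[
y'_{s(i)}=y_{s(i)}+\alpha_i,\qquad y'_{p(i)}=y_{p(i)}+\alpha_i .
\]
As in \cite{JB}, reactions which become equal keep their separate labels.

\subsection{Elementary Flux Modes}

The \emph{flux cone} $\ker\Gamma\cap\mathbb{R}^r_{\ge0}$ is generated by its extreme rays, whose generators are the \emph{elementary flux modes}, or \emph{modes} for short. The modes \emph{cover} $\R$ if the cone contains a strictly positive vector. They are \emph{unitary} if each can be scaled to have entries in $\{0,1\}$, and we then identify each mode with the set of reactions in its support.

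We call a set of reactions \emph{balanced} if its reaction vectors sum to zero. Unitary modes are balanced. Conversely, every nonempty balanced set contains a mode, since its indicator vector lies in the flux cone.

\section{Main Results}
\label{sec:main}

\subsection{Reaction-to-Reaction Graph}

\begin{dfn}[\cite{JB}]
\label{def:graph}
A \emph{reaction-to-reaction graph} is a directed graph $G=(\R,E)$. We abbreviate $(r_i,r_j)\in E$ to $i\to j$. The graph $G$ and the network $\N$ are
\begin{enumerate}
\item \emph{PS-compatible} if $i\to j$ holds exactly when $y_{p(i)}=y_{s(j)}$;
\item \emph{CS-compatible} if $k\to i$ and $y_{s(i)}=y_{s(j)}$ imply $k\to j$;
\item \emph{EM-compatible} if the vertex sets of the minimal cycles of $G$ are exactly the modes of $\N$.
\end{enumerate}
\end{dfn}

The definition printed in \cite{JB} gives only one inclusion in item 3. Both are used there (Example 7 and Lemma 11), and both are stated in \cite{VRH}. The word ``minimal'' is not defined in \cite{JB}. It may mean that no vertex is repeated, so that all cycles in our sense count, or it may mean chordless. We call these the \emph{simple} and \emph{chordless} readings, and we treat both.

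Give each edge $i\to j$ the \emph{weight} $w_{ij}=y_{s(j)}-y_{p(i)}\in\mathbb{Z}^m$, and let $w(P)$ be the sum of the weights along a walk $P$. The linear system of \cite{JB} has one equation
\begin{equation}
\label{eq:system}
\alpha_i-\alpha_j=w_{ij},\qquad\text{that is,}\qquad y'_{p(i)}=y'_{s(j)},
\end{equation}
for each edge $i\to j$. A cycle enters and leaves each of its vertices once, so its weight is minus the sum of its reaction vectors. Hence \emph{a cycle has weight zero exactly when it is balanced}.

\subsection{Main Theory}

We first construct the translation.

\begin{thm}
\label{thm:main}
Let $\N$ be a CRN whose modes are unitary and cover $\R$. Let $G$ be a reaction-to-reaction graph in which every mode is the vertex set of a cycle, and let $G_0$ be obtained by deleting the edges which lie on no cycle.
\begin{enumerate}
\item If every cycle of $G$ is balanced, then
\begin{equation}
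\label{eq:formula}
\alpha_i=\max\{\,w(P) : P\text{ is a walk in }G_0\text{ starting at }r_i\,\}
\end{equation}
defines a nonnegative integer solution of \eqref{eq:system} on $G_0$.
\item Every nonnegative integer solution of \eqref{eq:system} on $G_0$ gives a weakly reversible, deficiency zero structural translation $\N'$ of $\N$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Cycles have weight zero, so removing one from a walk does not change the walk's weight. Hence only finitely many weights occur in \eqref{eq:formula}. The walk of length zero is allowed, so $\alpha_i\in\mathbb{Z}^m_{\ge0}$. Prefixing an edge $i\to j$ of $G_0$ to the walks starting at $r_j$ shows that $\alpha_i\ge w_{ij}+\alpha_j$. The nonnegative vectors $\alpha_i-\alpha_j-w_{ij}$ sum to zero around any cycle. Every edge of $G_0$ lies on a cycle, so they all vanish.

(2) By \eqref{eq:system}, the cycle on a mode $e$ becomes a closed walk in the reaction graph of $\N'$, using each reaction of $e$ once. Every reaction belongs to a mode, so $\N'$ is weakly reversible. Also $I'_ae=0$ for every mode $e$, so $I'_a$ vanishes on the flux cone. Take a strictly positive $u$ in this cone. For $v\in\ker\Gamma$ and large $t$, both $v+tu$ and $tu$ lie in the cone, whence $I'_av=0$. Thus $\N'$ has deficiency zero.
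\end{proof}

Under the simple reading, EM-compatibility gives both hypotheses on $G$ directly. So every EM-compatible graph yields the desired translation, and CS-compatibility is not needed. Under either reading, balance of the cycles is necessary for \eqref{eq:system} to be solvable, as one sees by summing around a cycle.

It remains to consider PS-compatibility, of which \eqref{eq:system} is only one direction. If $G$ is PS-compatible with any network at all, then
\begin{equation}
\label{eq:line}\tag{L}
h\to j,\quad i\to j,\quad i\to l\qquad\Longrightarrow\qquad h\to l,
\end{equation}
because $y_{p(h)}=y_{s(j)}=y_{p(i)}=y_{s(l)}$ in that network. This is Heuchenne's condition for a line digraph \cite{Heuchenne}. Theorem 12 of \cite{JB} asserts that (a) below holds for every CS- and EM-compatible $G$. We show that \eqref{eq:line} is the only obstruction.

\begin{thm}
\label{thm:full}
Let $\N$ be a CRN whose modes are unitary and cover $\R$, and let $G$ be EM-compatible with $\N$ under either reading. The following are equivalent.
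\begin{enumerate}
\item[(a)] The system \eqref{eq:system} has a nonnegative solution on all of $G$ whose translation $\N'$ is weakly reversible, has deficiency zero, and is PS-, CS- and EM-compatible with $G$.
\item[(b)] $G$ satisfies \eqref{eq:line}.
\end{enumerate}
\end{thm}

\begin{proof}
We have just seen that (a) implies (b). Assume (b). Every vertex belongs to a mode and so lies on a cycle. Given an edge $i\to j$, let $h$ precede $j$ on a cycle and let $l$ follow $i$ on a cycle. Then $h\to l$ by \eqref{eq:line}, which gives a walk from $j$ back to $i$. Hence $G_0=G$. If $i\to j$ is a chord of a cycle and $h,l$ are taken on that cycle, then $i\to j$ and $h\to l$ split its vertices into two shorter cycles. Chordless cycles are modes, so by induction all cycles are balanced.

Theorem \ref{thm:main} now solves \eqref{eq:system} on $G$. Adding one vector of $\mathbb{Z}^m_{\ge0}$ to all the $\alpha_i$ in a component of $G$ preserves \eqref{eq:system}, so we may arrange that different components share no translated complex. The translation $\N'$ is weakly reversible with deficiency zero by Theorem \ref{thm:main}(2). It has the same modes as $\N$, so it is EM-compatible with $G$.

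Suppose $y'_{p(i)}=y'_{s(j)}$. Then $r_i$ and $r_j$ lie in one component, which is strongly connected because $G_0=G$. Take a shortest walk of positive length $i=k_0\to k_1\to\dots\to k_{t+1}=j$. If $t\ge1$, the reactions $k_1,\dots,k_t$ are distinct and their reaction vectors sum to $y'_{s(j)}-y'_{p(i)}=0$. They therefore contain a mode, whose cycle must use an edge $k_b\to k_a$ with $1\le a\le b\le t$. Then \eqref{eq:line} gives the shortcut $k_{a-1}\to k_{b+1}$, a contradiction. So $t=0$ and $i\to j$. This proves PS-compatibility. Finally, $k\to i$ and $y'_{s(i)}=y'_{s(j)}$ give $y'_{p(k)}=y'_{s(j)}$ and hence $k\to j$, which is CS-compatibility.
\end{proof}

\begin{rem}
When \eqref{eq:line} fails, the translation of Theorem \ref{thm:main} still has all three compatibilities once edges are added to $G_0$. Let $G'\supseteq G_0$ have an edge $i\to j$ exactly when $y'_{p(i)}=y'_{s(j)}$. It is PS-compatible, and hence CS-compatible, with $\N'$. Every cycle of $G'$ is balanced and so contains a mode, every mode carries a cycle, and no mode properly contains another. Thus $G'$ is EM-compatible with $\N'$ under the chordless reading.
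\end{rem}

\begin{rem}
Formula \eqref{eq:formula} gives the \emph{least} nonnegative solution on $G_0$. Indeed, if $\beta$ is any nonnegative solution and $P$ runs from $r_i$ to $r_j$, then $\beta_i=w(P)+\beta_j\ge w(P)$.
\end{rem}

\section{Examples}
\label{sec:examples}

\subsection{Example: Histidine Kinase Model}

The running example of \cite{JB} is
\[
r_1\colon X\to X_p,\qquad r_2\colon X_p+Y\to X+Y_p,\qquad r_3\colon X+Y_p\to X_p+Y,\qquad r_4\colon Y_p\to Y,
\]
with $G$ formed by the cycles $1\to2\to4\to1$ and $2\to3\to2$. The nonzero weights are $w_{12}=Y$, $w_{24}=-X$ and $w_{41}=X-Y$. Formula \eqref{eq:formula} gives
\[
\alpha_1=\max\{0,Y,Y-X\}=Y,\quad
\alpha_2=\alpha_3=\max\{0,-X,-Y\}=0,\quad
\alpha_4=\max\{0,X-Y,X\}=X,
\]
which is the translation used there.

\subsection{Counterexamples to the Printed Statement}

In each network below, the modes are unitary and cover $\R$. The source complexes are distinct, so every graph is CS-compatible.

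\begin{exa}[PS-compatibility can fail under both readings]
\label{ex:ps}
Take
\[
r_1\colon A\to B,\quad r_2\colon B+D\to A+D,\quad r_3\colon B\to C,\quad r_4\colon C+D\to B+D,\quad r_5\colon C\to A .
\]
The modes are $\{r_1,r_2\}$, $\{r_3,r_4\}$ and $\{r_1,r_3,r_5\}$. Let $G$ be the union of $1\to2\to1$, $3\to4\to3$ and $1\to3\to5\to1$. These are its only cycles and they are chordless, so $G$ is EM-compatible. It has the edges $4\to3$, $1\to3$ and $1\to2$, but not $4\to2$. Thus \eqref{eq:line} fails and no network is PS-compatible with $G$. Theorem \ref{thm:main} nevertheless applies.
\end{exa}

\begin{exa}[Edges on no cycle must be deleted]
\label{ex:stray}
Let $r_1,r_2$ be $A\rightleftarrows B$ and let $r_3,r_4$ be $C\rightleftarrows D$. Let $G$ consist of $1\to2\to1$, $3\to4\to3$, $1\to3$ and $2\to3$. It is EM-compatible under both readings. On all of $G$, the system \eqref{eq:system} would give $y'_{p(1)}=y'_{s(3)}=y'_{p(2)}=y'_{s(1)}$, although $r_1$ has a nonzero reaction vector.
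\end{exa}

\begin{exa}[Under the chordless reading, no deficiency zero translation need exist]
\label{ex:grid}
Let $u_0=(1,0)$, $u_1=(0,1)$ and $u_2=(-1,-1)$. For $a,b\in\mathbb{Z}/3$, let $r_{ab}$ have reaction vector $u_a\otimes u_b\in\mathbb{Z}^4$. As sources take any nine distinct vectors with positive integer entries. Then $\Gamma$ has rank $4$, and its kernel is the five-dimensional space of arrays $(\lambda_a+\mu_b)$. In a nonnegative such array we may normalize $\min_a\lambda_a=0$, which forces $\mu\ge0$. So the modes are the three rows and the three columns.

Let $G$ have the edges $r_{ab}\to r_{a+1,b}$ and $r_{ab}\to r_{a,b+\varepsilon_a}$, where $(\varepsilon_0,\varepsilon_1,\varepsilon_2)=(1,1,-1)$. Each row and column is a chordless triangle. Any other chordless cycle would have to alternate between the two kinds of edge. Its length would then be $6k$, in order to return to its row, and it would shift $b$ by $k(1+1-1)=k$. This requires $k\ge3$, which is impossible on nine vertices. So $G$ is EM-compatible under the chordless reading.

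Suppose a structural translation had deficiency zero. Each mode would lie in $\ker I'_a$ and so form a triangle in the reaction graph. Every row meets every column, so $\ell=1$ and $n=5$. No two reaction vectors are parallel, so the underlying undirected graph is simple with nine edges. It is therefore $K_5$ minus an edge, which has a vertex of degree three. But the rows partition the edges into triangles, so all degrees are even, a contradiction.
\end{exa}

These examples locate two gaps in the proof in \cite{JB}. It verifies only one direction of PS-compatibility (Example \ref{ex:ps}). It also takes the minimal directed cycles to span the kernel of the incidence matrix of $G$, which they need not do (Examples \ref{ex:stray} and \ref{ex:grid}).

\section{Conclusions}
\label{sec:conclusions}

The translation complexes of Johnston and Burton can be read off as weights of longest walks. This gives a short proof that the translation exists, and it yields their full statement for exactly those graphs where the statement is true.

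The counterexamples do not invalidate the translations computed in \cite{JB,VRH}. Those algorithms place a cycle on every mode and then test \eqref{eq:system} for consistency, and by Theorem \ref{thm:main}(2) nothing more is required. A natural next step would be to add \eqref{eq:line} to their binary program, as the linear constraints $x_{hj}+x_{ij}+x_{il}-x_{hl}\le2$ on the edge variables, and to measure the effect on its performance.

\end{document}
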